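\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ones}[1]{\boldsymbol{1}_{#1}}
\newcommand{\err}[1]{\mathrm{err}(#1,S)}
\newcommand{\GSG}{\boldsymbol{E}^{\mathrm{SG}}}
\newcommand{\GEP}{\boldsymbol{E}^{\mathrm{EP}}}
\newcommand{\GB}{\boldsymbol{E}^{\mathrm{B}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Error Analysis of Sparse Gaussian Gradient Codes via Pairs of Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient codes let a distributed learning system estimate a sum of gradients when some workers, called stragglers, fail to reply. Codes built from balanced incomplete block designs (BIBDs) resist adversarial stragglers well, but are available for few parameters. Jiang, Zhang and Wang introduced a random substitute, the sparse Gaussian gradient code, and showed that with high probability its worst-case error exceeds the BIBD error by at most a vanishing term. We give a short, self-contained proof of their theorem. For every set of stragglers, the error of the BIBD decoder is a quadratic form in one and the same Gram matrix, evaluated at a vector of bounded $\ell_1$-norm. A scalar Chernoff bound for each entry of this matrix is therefore enough. The argument also removes their hypotheses on the number of stragglers and on the Gaussian covariance, and it applies to soft BIBD codes. For completeness, we include a short proof of a sharper form of their bound for expansion-preserving gradient codes.
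\end{abstract}

\section{Introduction}
Large models are trained by sharing the computation of gradients among many machines. An iteration that waits for all of them runs at the pace of the slowest ones, known as stragglers~\cite{tail}. \emph{Gradient coding}~\cite{frc} assigns the data redundantly, so that the gradient sum can be recovered without waiting. Exact recovery requires a load that grows with the number of stragglers, which has led to the study of approximate recovery~\cite{expander,bgc}; see~\cite{survey} for a survey. We consider adversarial stragglers: any $S$ of the $N$ workers may be removed after the code is revealed.

For this setting, Kadhe, Koyluoglu and Ramchandran~\cite{bibd} built codes from \emph{balanced incomplete block designs} (BIBDs). Every two workers in such a code share the same number of data partitions, and as a result all straggler sets of a given size cause the same error. Because designs are scarce, Sakorikar and Wang~\cite{soft} proposed random binary codes with the right overlaps in expectation, and bounded the expected error for each fixed straggler set. Jiang, Zhang and Wang~\cite{jzw} proposed a real-valued counterpart, the \emph{sparse Gaussian gradient code} (SG-GC). Their main theorem~\cite[Theorem~2]{jzw} states that its worst-case error is, with high probability, at most the BIBD error plus a vanishing term.

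Their proof, the only one we know of, treats each straggler set separately. A coordinate of the residual then involves $N-S$ correlated Gaussians and a random mask. To bound the sub-exponential norm of its square, they condition on the mask, evaluate a Gaussian integral, and compare the components of the resulting binomial mixture under a nonnegative correlation assumption. They finish with a centering lemma, Bernstein's inequality and a union bound over $\binom NS$ sets. The last step restricts the theorem to sublinear $S$.

The analysis of an actual design, in contrast, never looks at more than two workers at a time. It is natural to ask: \emph{can the random code also be analyzed two workers at a time?} We show that it can. One union bound makes all column sums and pairwise overlaps close to their means, and the remainder of the proof is a deterministic expansion of a square. The only tail estimate needed for a row concerns a single entry, where the mask can be discarded and correlations do not appear. Thus the mixture analysis and the union bound over straggler sets both disappear. The result, Theorem~\ref{thm:sg}, holds for every feasible covariance and for all $S$ simultaneously, and Corollary~\ref{cor:sg} recovers the theorem of~\cite{jzw} in full. Independently of this, Theorem~\ref{thm:ep} covers the second construction of~\cite{jzw}, the \emph{expansion-preserving gradient code} (EP-GC).

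The ingredients are known. The decoding vector is from~\cite{bibd}, and the calculation of its expected error is from~\cite[Theorem~2]{soft}; both are also used in~\cite{jzw}. Controlling a quadratic form through the $\ell_1$-norm and the entrywise deviation of a Gram matrix is a standard device in the analysis of the Lasso~\cite{lasso}. Our scalar estimate is the textbook Chernoff argument behind Bernstein's inequality~\cite[Chapter~2]{vershynin}, written out in full. Our contribution is to observe that these suffice.

\section{Problem Formulation}
The data are split into $K$ partitions with partial gradients $\bs d_1,\dots,\bs d_K$, and there are $N\ge2$ workers. Given an encoding matrix $\bs E\in\RR^{K\times N}$, worker $j$ sends $\sum_i\bs E_{ij}\bs d_i$. The master hears from a set $\F\subseteq[N]$ and combines the replies using a decoding vector $\bs v\in\RR^N$ supported on $\F$. Its estimate differs from the gradient sum by $[\bs d_1,\dots,\bs d_K](\bs E\bs v-\ones K)$.

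\begin{definition}
For $0\le S<N$, the \emph{error} of $\bs E$ is
\[
\err{\bs E}=\frac1K\max_{|\F|=N-S}\ \min_{\mathrm{supp}(\bs v)\subseteq\F}\|\bs E\bs v-\ones K\|_2^2 .
\]
\end{definition}

Here $\ones K$ is the all-one vector of length $K$. We write $\ones\F\in\{0,1\}^N$ for the indicator vector of $\F$, and $\sigma_2(\cdot)$ for the second largest singular value.

\section{Existing Gradient Codes}
We recall the two codes on which the SG-GC is modeled.

\subsection{BIBD Gradient Code}
The encoding matrix $\GB$ of a symmetric or dual BIBD is binary. It has $L$ ones per column and $R=NL/K$ ones per row, and distinct columns have inner product $\lambda$. By~\cite[Theorems~1 and~2]{bibd}, an optimal decoding vector is $\rho\ones\F$, where
\begin{equation}\label{eq:rho}
\rho=\frac{L}{L+\lambda(N-S-1)},
\end{equation}
and the error is
\begin{equation}\label{eq:bibd}
\err{\GB}=1-\frac1K\,\frac{L^2(N-S)}{L+\lambda(N-S-1)}.
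\end{equation}
As in~\cite{jzw}, we take~\eqref{eq:bibd} as the definition of the benchmark, whether or not a design exists.

\subsection{Soft BIBD Gradient Code}
A soft BIBD code~\cite{soft} is a random binary matrix $\bs E$ with i.i.d.\ rows such that, for all $i$ and all $j\ne k$,
\begin{equation}\label{eq:moments}
\Ex[\bs E_{ij}]=\Ex[\bs E_{ij}^2]=\frac LK,\qquad
\Ex[\bs E_{ij}\bs E_{ik}]=\frac\lambda K .
\end{equation}

\section{Sparse Gaussian Gradient Code}
This section recalls the construction of~\cite{jzw} and states the error bound.

\subsection{Construction}
Fix $L,\lambda>0$ and $0<\gamma\le1$, and put
\[
a=\frac{L}{K\gamma},\qquad b=a-a^2,\qquad c=\frac{\lambda}{K\gamma^2}-a^2 .
\]
Let $\bs\Sigma$ be the $N\times N$ matrix with $b$ on the diagonal and $c$ elsewhere. Draw $\bs X\in\RR^{K\times N}$ with i.i.d.\ rows of law $\mathcal N(a\ones N,\bs\Sigma)$ and, independently, a mask $\bs B$ with i.i.d.\ $\mathrm{Bern}(\gamma)$ entries. The $(N,K,L,R,\lambda,\gamma)$ SG-GC has encoding matrix
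\[
\GSG_{ij}=\bs X_{ij}\bs B_{ij}.
\]
It satisfies~\eqref{eq:moments}, because $\gamma a=\gamma(a^2+b)=L/K$ and $\gamma^2(a^2+c)=\lambda/K$.

\subsection{Feasible Parameter Regime}
The code exists exactly when $\bs\Sigma$ is positive semidefinite. We need only two consequences:
\begin{equation}\label{eq:feasible}
a^2+b=a\le1,\qquad \lambda\le L .
\end{equation}
The first follows from $b=a(1-a)\ge0$. The second follows from $2(L-\lambda)/K=\Ex[(\GSG_{11}-\GSG_{12})^2]\ge0$.

\subsection{Theoretical Performance Evaluation}
We first give a bound for finite $N$ and $K$, and then its asymptotic form.

\begin{theorem}\label{thm:sg}
Let $\GSG$ be the encoding matrix of any $(N,K,L,R,\lambda,\gamma)$ SG-GC, and let $0<t\le1$. With probability at least $1-2(N+1)^2e^{-Kt^2/128}$,
\[
\err{\GSG}\le\err{\GB}+\Big(1+\frac L\lambda\Big)^2t
\]
holds simultaneously for all $0\le S<N$.
\end{theorem}

\begin{corollary}\label{cor:sg}
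Let $K$, $L$ and $\lambda$ be $\Theta(N)$, and fix $0<\delta<1/2$. With probability at least $1-e^{-\Theta(N^{2\delta})}$,
\[
\err{\GSG}\le\err{\GB}+\frac{1}{K^{1/2-\delta}}
\]
holds simultaneously for all $0\le S<N$.
\end{corollary}
\begin{proof}
Take $t=K^{\delta-1/2}(1+L/\lambda)^{-2}\le1$. Then $Kt^2=\Theta(N^{2\delta})$, which dominates $\ln(2(N+1)^2)$.
\end{proof}

\begin{remark}
Theorem~2 of~\cite{jzw} is this conclusion for a single $S=O(N^\alpha)$ with $0<\alpha<2\delta$, under the further hypotheses $\gamma=\Theta(1)$, $c\ge0$ and $\rho^2(N-S)(b+(N-S-1)c)<2$. The revised version of~\cite{jzw} omits the last hypothesis. Corollary~\ref{cor:sg} contains both versions.
\end{remark}

\begin{remark}
Allowing $c<0$ brings in the parameters of actual designs. For a BIBD code with $L<K$, summing the overlaps of one column with the others gives $\lambda(N-1)=L(R-1)$. Hence $K^2\gamma^2c=K\lambda-L^2=-L(K-L)/(N-1)<0$. For $\gamma=1$ this says $c=-b/(N-1)$, so $\bs\Sigma$ is positive semidefinite and Theorem~\ref{thm:sg} applies.
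\end{remark}

Theorem~\ref{thm:sg} is proved in Appendix~\ref{app:sg}, which does not use the next section.

\section{Expansion-Preserving Gradient Code}
The second error bound of~\cite{jzw} is proved there by splitting the residual into two parts and estimating each in operator norm. Evaluating the sparsifier inequality at one vector is quicker and gives a better bound.

\subsection{Construction}
The EP-GC starts from a random positive $N\times N$ matrix $\GEP$ whose rows and columns all sum to $d$. Its distribution will not matter. The bipartite graph with biadjacency matrix $\GEP$ has Laplacian
\[
\bs L=\begin{bmatrix}d\bs I_N&-\GEP\\-(\GEP)^\top&d\bs I_N\end{bmatrix}.
\]
The encoding matrix $\GEP_\varepsilon$ is the biadjacency matrix of a reweighted subgraph that is a degree-preserving $\varepsilon$-sparsifier. By definition~\cite[Definition~3.1]{sparsifier}, its rows and columns still sum to $d$, and its Laplacian $\bs L_\varepsilon$ satisfies, for all $\bs x\in\RR^{2N}$,
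\begin{equation}\label{eq:sparsifier}
e^{-\varepsilon}\bs x^\top\bs L\bs x\le\bs x^\top\bs L_\varepsilon\bs x\le e^{\varepsilon}\bs x^\top\bs L\bs x .
\end{equation}

\subsection{Theoretical Performance Evaluation}
\begin{theorem}\label{thm:ep}
Let $\sigma=\sigma_2(\GEP)/d$. For $0\le S<N$,
\[
\err{\GEP_\varepsilon}\le\frac{S}{N-S}\big[1-e^{-\varepsilon}(1-\sigma)\big]^2 .
\]
\end{theorem}
\begin{proof}
Fix $\F$ of size $N-S$ and put $\bs u=\frac{N}{N-S}\ones\F-\ones N$. Then $\bs u\perp\ones N$ and $\|\bs u\|_2^2=NS/(N-S)$. The decoding vector $(\ones N+\bs u)/d$ of Raviv et al.~\cite{expander} leaves the residual $\bs y=\GEP_\varepsilon\bs u/d$, which we may assume is nonzero.

The matrix $(\GEP)^\top\GEP$ is nonnegative with all row sums $d^2$, so $\ones N$ is an eigenvector for its largest eigenvalue. Hence $\|\GEP\bs u\|_2\le\sigma d\|\bs u\|_2$. The left inequality of~\eqref{eq:sparsifier} at $\bs x=(\bs y/\|\bs y\|_2,\ \bs u/\|\bs u\|_2)$ now gives
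\[
2d\Big(1-\frac{\|\bs y\|_2}{\|\bs u\|_2}\Big)=\bs x^\top\bs L_\varepsilon\bs x\ge 2de^{-\varepsilon}(1-\sigma).
\]
Solve for $\|\bs y\|_2$, square, and divide by $N$.
\end{proof}

\begin{remark}
The bracket is at most $(e^\varepsilon-1)+\sigma$. Thus Theorem~\ref{thm:ep} implies the bound $\frac{S}{N-S}[2(e^\varepsilon-1)+\sigma]^2$ in the revised version of~\cite[Theorem~4]{jzw}. The April 2026 version has a larger sparsification term. It also writes the eigenvalue $\lambda_2$ in the statement, where its proof and the revised statement have $\sigma_2$.
\end{remark}

\section{Conclusion}
The sparse Gaussian code inherits the BIBD error bound because its column sums and pairwise overlaps are close to those of a design. Checking these $O(N^2)$ quantities handles every straggler set at once. We have not optimized the constants, and a better dependence on $L/\lambda$ would be of interest when $L=o(K)$.

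\appendices
\section{Proof for Sparse Gaussian Gradient Code}\label{app:sg}
Adjoin the target vector to the encoding matrix as column $0$, and form the normalized Gram matrix:
\[
\bs M=[\,\ones K\ \ \GSG\,],\qquad \bs H=\frac1K\bs M^\top\bs M .
\]
The proof uses one lemma.

\begin{lemma}\label{lem:pair}
For $0\le j,k\le N$ and $0<t\le1$,
\[
\Prb\big[\,|\bs H_{jk}-\Ex[\bs H_{jk}]|>t\,\big]\le2e^{-Kt^2/128}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:sg}}
\begin{proof}
By Lemma~\ref{lem:pair} and a union bound, all $(N+1)^2$ entries of $\bs H$ lie within $t$ of their means with the stated probability. Assume that they do.

Take any $S<N$ and any $\F$ of size $n=N-S$. Let $\bs w=(-1,\rho\ones\F)$, with $\rho$ as in~\eqref{eq:rho}. Then
\[
\frac1K\|\rho\GSG\ones\F-\ones K\|_2^2=\bs w^\top\bs H\bs w\le\bs w^\top\Ex[\bs H]\bs w+t\|\bs w\|_1^2 .
\]
By~\eqref{eq:moments},
\begin{align*}
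\bs w^\top\Ex[\bs H]\bs w&=1-\frac{2\rho nL}{K}+\frac{\rho^2n\,(L+\lambda(n-1))}{K}\\
&=1-\frac{\rho nL}{K}=\err{\GB}.
\end{align*}
Finally, $\lambda\le L$ gives $\rho\le L/(\lambda n)$, so $\|\bs w\|_1=1+\rho n\le1+L/\lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pair}}
\begin{proof}
Each entry of $\bs X$ has the law of $a+\sqrt b\,g$ with $g\sim\mathcal N(0,1)$. By Cauchy--Schwarz and~\eqref{eq:feasible}, $(a+\sqrt b\,g)^2\le1+g^2$. Masking cannot increase a square, and column $0$ consists of ones. Hence every entry of $\bs M$ satisfies
\begin{equation}\label{eq:entry}
\Ex\big[e^{\bs M_{ij}^2/4}\big]\le\Ex\big[e^{(1+g^2)/4}\big]=e^{1/4}\sqrt2<2 .
\end{equation}

The variables $Z_i=\bs M_{ij}\bs M_{ik}/4$, $i\in[K]$, are independent. Since $|Z_i|\le(\bs M_{ij}^2+\bs M_{ik}^2)/8$, convexity and~\eqref{eq:entry} give $\Ex[e^{|Z_i|}]\le2$. For $0\le s\le1$ and real $z$, the exponential series gives $e^{sz}\le1+sz+s^2e^{|z|}$. Therefore
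\[
\Ex[e^{sZ_i}]\le1+s\Ex[Z_i]+2s^2\le e^{s\Ex[Z_i]+2s^2}.
\]
Markov's inequality with $s=t/16$ yields
\[
\Prb\Big[\sum_{i=1}^K(Z_i-\Ex[Z_i])>\frac{Kt}4\Big]\le e^{K(2s^2-st/4)}=e^{-Kt^2/128}.
\]
The same holds for $-Z_i$. Since $\bs H_{jk}=\frac4K\sum_iZ_i$, the lemma follows.
\end{proof}

\begin{remark}
The proof uses only the independence of the rows, \eqref{eq:moments} and~\eqref{eq:entry}. Binary entries satisfy~\eqref{eq:entry}, so Theorem~\ref{thm:sg} and Corollary~\ref{cor:sg} also hold for soft BIBD codes. For those codes, \cite[Theorem~2]{soft} bounds the expected error of a fixed straggler set, whereas here the set may depend on the realized matrix.
\end{remark}

\end{document}
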